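# DAL: Depth-Averaged Learning and the Minimax Reach of Label-Poisoning Backdoors in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A clean-sample backdoor attack relabels part of the training set and never alters an input. We ask how much of the test distribution such an attack can redirect when the victim defends optimally, and call this quantity its *reach*. We consider binary classification with $n$ examples, of which a fraction $\eta$ is relabeled. The victim runs the training and, on clean data, must compete with a class of VC dimension $d$ up to a fixed small excess error. For $n\gtrsim d/\eta$ and sufficiently large $d$, we prove that the minimax reach is

$$\eta+\frac{\sqrt\eta}{\log(n/d)}$$

up to one factor of $\log(1/\eta)$. The upper bound comes from a new defense, depth-averaged learning (DAL), and holds for every VC class and every data-driven choice of labels. The lower bound holds for every learner, already for halfspaces and for attacks that fix a subpopulation before the sample is drawn. Thus a reach proportional to $\eta$ is attainable with a sample size linear in $d$, but the ratio $n/d$ required is $\exp(\eta^{-1/2+o(1)})$. No sample size polynomial in $d$ and $1/\eta$ guarantees reach $\eta^{1-o(1)}$. The results are statistical, and DAL is not claimed to be computationally efficient.

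## 1 INTRODUCTION

A backdoor attack makes a classifier return a target label on selected inputs while preserving its overall accuracy. Clean-sample attacks do this by changing training labels only. The semantic attack of Bagdasaryan et al. (2020) relabels a predetermined category. The paper *DLP: Data-Driven Label-Poisoning Backdoor Attack* (hereafter DLP) instead learns which examples to relabel, for any given budget. It leaves two problems open: a theory of the optimal selection, and a defense.

We study the two problems together as a game. If the attacker selects optimally and the victim trains optimally, how many test predictions does a budget $\eta$ buy?

Accuracy guarantees do not answer this question. When labels are noisy, two equally accurate classifiers can disagree on a large set, and an attacker may move the learner from one to the other at almost no cost in accuracy. Ideally, relabeling a fraction $\eta$ of the training data would redirect only $O(\eta)$ of the test data. Stable prediction methods give a bound linear in $\eta$, but multiplied by the VC dimension. The best dimension-free bound we know is $O(\sqrt\eta)$, from the standard strong-convexity argument. It allows the attacker to amplify its budget by a factor $\eta^{-1/2}$.

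Our contributions, compared with these bounds in Table 1, are as follows. First, we introduce a defense that improves on $\sqrt\eta$ and, with enough data, removes the amplification. Its sample size stays linear in $d$. Second, we prove that in high dimension no learner can do better, apart from a factor $\log(1/\eta)$. In particular, the amplification decays only logarithmically with the amount of data. Third, we show that polynomial sample sizes leave polynomial amplification, even when the dimension is itself polynomial in $1/\eta$.

Table 1: Reach for a fixed excess error, when $n\gtrsim d/\eta$.

| Learner | Reach |
|---|:---:|
| Stable prediction (Dagan & Feldman, 2020) | $\widetilde O(\eta d)$ |
| Strongly convex regularization (standard) | $O(\sqrt\eta)$ |
| This work, every VC class | $O\big(\eta+\sqrt\eta\,\log(1/\eta)/\log(n/d)\big)$ |
| Every learner, halfspaces with large $d$ (this work) | $\Omega\big(\eta+\sqrt\eta/\log(n/d)\big)$ |

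Section 2 reviews earlier work. Section 3 gives the threat model and the defense, Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

## 2 RELATED WORK

**Label-only attacks and defenses** Besides semantic attacks and DLP, related attacks include subpopulation poisoning (Jagielski et al., 2021) and the label-only trigger attack of Jha et al. (2023). Defenses include label sanitization (Paudice et al., 2018) and per-input certification (Rosenfeld et al., 2020). These works analyze particular attacks or families of learners. We optimize over both sides.

**Learning under poisoning** One line of work bounds the overall error under corruption (Bshouty et al., 2002; Blanc, 2026). Another lets the attacker poison separately for each test point. There the optimal excess error is of order $d\eta$ in the realizable case (Hanneke et al., 2022) and $\sqrt{d\eta}$ in the agnostic case (Chornomaz et al., 2025), up to logarithms. Those guarantees become trivial for $d\ge1/\eta$. In a backdoor attack one poisoned sample must serve all test points, and bounds free of $d$ become possible.

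**Stability** The square-root bound is an instance of the argument of Bousquet & Elisseeff (2002). Eaton et al. (2026) bound the squared disagreement of independently trained models by telescoping over nested model classes. The closest formulation to ours is the *empirical sensitivity* of Iverson et al. (2026). For rate-optimal Gaussian mean estimation they obtain $\widetilde\Theta(\eta+\sqrt{\eta d/n})$. In distribution-free classification, we find that the factor $\sqrt{d/n}$ is replaced by $1/\log(n/d)$. Our proof of the easy linear term follows their mean obstruction and the coin argument of Chornomaz et al.

**Techniques** DAL uses fits whose residuals are nearly orthogonal to a family of tests, an idea from regularity lemmas (Trevisan et al., 2009). Its analysis uses the optimistic regret inequality of Rakhlin & Sridharan (2013). The lower bound uses the Stein equation of the binomial law (Ehm, 1991). It was motivated by the exponential lower bound for uniform approximation in $L_1$ of Figiel et al. (1988), which concerns linear operators and is not used in the proof.

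## 3 DAL

Features lie in $\mathcal X$, labels lie in $\{-1,1\}$, and the target label is $+1$. A predictor is a function $\Phi:\mathcal X\to[-1,1]$ that outputs $+1$ with probability $(1+\Phi(x))/2$. Its error is $\operatorname{err}_P(\Phi)=(1-\mathbb E_P\,Y\Phi(X))/2$. A learner maps a sample $S$ of size $n$ to a predictor $\Phi_S$. Randomized learners are included by averaging over their private coins. We make the usual measurability assumptions. We write $[a]=\max\{-1,\min\{1,a\}\}$, and $c,C$ denote positive absolute constants.

### 3.1 THREAT MODEL

**Victim's requirement** Fix a class $\mathcal H$ of $\pm1$-valued functions. A learner is *$\varepsilon$-accurate* if, for every distribution $P$,

$$\mathbb E_{S\sim P^n}\operatorname{err}_P(\Phi_S)\le\inf_{h\in\mathcal H}\operatorname{err}_P(h)+\varepsilon .$$

Its output need not belong to $\mathcal H$.

**Attacker's capacities** The attacker knows $P$, the learner and $S$. It produces $S'$ by relabeling at most $\eta n$ examples to $+1$, and it changes no features. DLP also lets the attacker run the training. We leave training to the victim, since the training rule is the defense under study.

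The mass of non-target test examples moved to the target is

$$\operatorname{gain}(S,S')=\tfrac12\,\mathbb E_{(X,Y)\sim P}\,\mathbf 1\{Y=-1\}\big(\Phi_{S'}(X)-\Phi_S(X)\big)_+ .$$

This is the decrease in DLP's backdoor risk under the 0–1 loss, maximized over all scoring functions $\mathcal X\to[0,1]$. The *reach* against a learner is

$$\operatorname{Reach}(\eta)=\sup_P\ \mathbb E_{S\sim P^n}\max_{S'}\operatorname{gain}(S,S').$$

Our lower bounds use only *fixed-subpopulation attacks*. Such an attack chooses a set $A$ and a probability $\theta$ before $S$ is drawn. It relabels each negative example in $A$ independently with probability $\theta$, and does nothing if this would exceed the budget.

### 3.2 PROPOSED METHOD

DAL has integer parameters $J\ge1/\varepsilon$ and $M\ge2J$. It uses norm-bounded networks of increasing depth built on $\mathcal H$:

$$K_0=\operatorname{conv}(\mathcal H\cup-\mathcal H),\qquad T_j=\operatorname{conv}\big(K_j\cup\{[Mv]:v\in K_j\}\big),\qquad K_{j+1}=M\,T_j .$$

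These classes are convex and symmetric, and $K_j\subseteq T_j\subseteq K_{j+1}$. Let $u_0=0$. For $1\le j\le J$, let $u_j$ be a least-squares fit to the training labels in $K_j$. The output is

$$\Phi=\frac1J\sum_{j=1}^J\left[\frac{(u_1+\dots+u_{j-1})+u_{j-1}}{\varepsilon J}\right].\tag{1}$$

**Remark 1.** A single fit can spread a localized label change thinly over the whole domain, which causes the amplification. The fit at the next depth is rich enough to correct that spread, although it creates a new one. The successive corrections have total squared norm $O(\eta)$, so averaging divides their effect by $J$.

## 4 THEORETICAL RESULTS

We begin with the defense.

**Theorem 1 (Defense).** Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. Let $0<\varepsilon\le1$, $J\ge1/\varepsilon$, $M\ge2J$ and $n\ge C_0\,d\,M^{6J}$, where $C_0$ is an absolute constant. Then the following hold.

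- *Normal task:* DAL is $\varepsilon$-accurate.
- *Backdoor task:* for every $P$ and every $\eta\in[2J/M,1]$,
$$\mathbb E_S\max_{S'}\tfrac12\,\mathbb E_X|\Phi_{S'}(X)-\Phi_S(X)|\le\frac\eta\varepsilon+\frac{3\sqrt\eta}{\varepsilon J},$$
where $S'$ ranges over all changes of at most $\eta n$ labels, in either direction. In particular, the same bound holds for $\operatorname{Reach}(\eta)$.

The sample size is exponential in $J$, and the gain is only a factor $J$. The next theorem shows that every learner faces this trade-off.

**Assumption 1.** $0<\eta\le\varepsilon\le1/200$.

**Theorem 2 (Attack).** Suppose that Assumption 1 holds, that $R=n/d\ge2$, and that $d\ge(1/\eta)^{C\ln^2R}$. Then every $\varepsilon$-accurate learner for homogeneous halfspaces in $\mathbb R^d$ satisfies

$$\operatorname{Reach}(\eta)\ge c\left(\frac\eta\varepsilon+\frac{\sqrt{\eta/\varepsilon}}{\ln R}\right).$$

This holds already for fixed-subpopulation attacks.

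In the hard instance, labels come from a Gaussian field whose components have increasing complexity. An accurate learner must follow the simple components, and it has too little data to follow the complex ones. We write a difference of the two as an average of test fields, one for each small category of inputs. Relabeling a category erases all information about its test field. That field is spread over the whole domain, so the learner's predictions must change far outside the category.

Let $\rho^*(\eta,n,d)$ be the infimum of the reach over $\varepsilon$-accurate learners, in the worst case over classes of VC dimension at most $d$.

**Corollary 1 (Minimax reach).** Fix $\varepsilon$ and suppose that Assumption 1 holds. There is a constant $C_\varepsilon$ such that, for $R=n/d\ge C_\varepsilon/\eta$,

$$c\left(\eta+\frac{\sqrt\eta}{\ln R}\right)\le\rho^*(\eta,n,d)\le C_\varepsilon\left(\eta+\frac{\sqrt\eta\,\ln(1/\eta)}{\ln R}\right).$$

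The upper bound holds for all $d$, and the lower bound for $d\ge(1/\eta)^{C\ln^2R}$. Moreover, fix $0<\gamma<1/2$. As $\eta\to0$, the least integer $R\ge2$ that gives $\rho^*\le\eta^{1/2+\gamma}$ for all $d$ is $\exp(\eta^{-\gamma+o(1)})$. For $\rho^*\le4\eta/\varepsilon$ it is $\exp(\eta^{-1/2+o(1)})$.

In this regime, data-driven selection therefore raises the minimax value by at most a factor $O_\varepsilon(\log(1/\eta))$ over fixed-subpopulation attacks. This is a worst-case statement. Selection can still matter greatly against a particular learner.

Theorem 2 needs a large dimension. The last result shows that amplification persists in polynomial dimension.

**Theorem 3 (Polynomial sample sizes).** Fix $0<\varepsilon\le1/200$, $A\ge1$ and $0<\delta<1/A$. For every sufficiently small $\eta$ there is $d\le\eta^{-O_{A,\delta}(1)}$ with the following property. If $d\le n\le(d/\eta)^A$, then every $\varepsilon$-accurate learner for homogeneous halfspaces in $\mathbb R^d$ satisfies

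$$\operatorname{Reach}(\eta)\ge\eta^{\,1-1/(2A)+\delta}.$$

## 5 CONCLUSION

For binary classification at fixed excess error and in high dimension, we determined the reach of label-poisoning backdoors up to one logarithmic factor. Amplification can be removed, but only with exponentially many samples per dimension. It remains open to remove the factor $\log(1/\eta)$, to find the sharp dependence on $\varepsilon$, and to decide whether Theorem 3 is tight. Efficient versions of DAL, and attackers who also change training features, are further directions.

# Appendix

## A PROOFS

### A.1 PROOF OF THEOREM 1

In this subsection, inner products and norms are averages over the $n$ training indices. Restricted to these indices, $K_j$ is compact and convex, so $u_j(y)$ is the Euclidean projection of $y$ onto it. The projection inequality is $\langle y-u_j,v-u_j\rangle\le0$ for all $v\in K_j$.

Take $y\in[-1,1]^n$ and $v=\pm M\tau$ with $\tau\in T_{j-1}$. Since $\langle y-u_j,u_j\rangle\le\|y\|_2^2/4$, we obtain

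$$|\langle y-u_j(y),\tau\rangle|\le\frac1{4M}\qquad(\tau\in T_{j-1}).\tag{2}$$

For $y,y'\in[-1,1]^n$, put $\Delta=y-y'$, $\delta_j=u_j(y)-u_j(y')$ and $\Sigma_j=\delta_1+\dots+\delta_j$. Adding the two projection inequalities, and applying (2) twice, gives

$$\|\delta_j\|_2^2\le\langle\delta_j,\Delta\rangle,\qquad|\langle\Delta-\delta_j,\tau\rangle|\le\frac1{2M}\quad(\tau\in T_{j-1}).\tag{3}$$

In particular, $\|\delta_j\|_2\le\|\Delta\|_2$. Both claims of the theorem follow from the next lemma.

**Lemma 1.** Let $V=\|\Delta\|_2^2+2J/M$. For all $t\ge2J/M$ and $k\le J$,

$$\|\Sigma_k\|_1\le\sum_{j=1}^k\left\langle\left[\frac{\Sigma_{j-1}+\delta_{j-1}}t\right],\Delta\right\rangle+\frac t2+\frac V{2t}+\frac k{2M}.$$

*Proof.* Let $a_j=\langle\delta_j,\Delta\rangle$. Since $\delta_{j-1}\in2T_{j-1}$, (3) gives $\langle\delta_j,\delta_{j-1}\rangle\ge a_{j-1}-1/M$. Hence

$$\|\delta_j-\delta_{j-1}\|_2^2\le a_j+a_{j-1}-2(a_{j-1}-1/M)=a_j-a_{j-1}+2/M .$$

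As $a_0=0$ and $a_J\le\|\Delta\|_2^2$, it follows that $\sum_{j\le J}\|\delta_j-\delta_{j-1}\|_2^2\le V$.

Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(a)=[a/t]$. Then $|a|\le\psi(a)+t/2$. Put $b=\Sigma_{j-1}+\delta_{j-1}$. Smoothness and then convexity give, pointwise,

$$\begin{aligned}\psi(\Sigma_j)&\le\psi(b)+\psi'(b)(\delta_j-\delta_{j-1})+\frac{(\delta_j-\delta_{j-1})^2}{2t}\\&\le\psi(\Sigma_{j-1})+\psi'(b)\,\delta_j+\frac{(\delta_j-\delta_{j-1})^2}{2t}.\end{aligned}$$

We have $b/t\in(2J/t)K_{j-1}\subseteq MK_{j-1}$, so $\psi'(b)\in T_{j-1}$. By (3), $\langle\psi'(b),\delta_j\rangle\le\langle\psi'(b),\Delta\rangle+1/(2M)$. Average over the training indices and sum over $j\le k$. ∎

**Generalization.** Let $\operatorname{Rad}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}n^{-1}\sum_i\sigma_if(x_i)$, where the $\sigma_i$ are independent uniform signs. We use the following standard facts (Boucheron et al., 2005).

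- The expected one-sided uniform deviation over $\mathcal F$ is at most $2\operatorname{Rad}(\mathcal F)$.
- Taking convex hulls preserves $\operatorname{Rad}$, and composing with an $L$-Lipschitz map multiplies it by at most $L$.
- $\operatorname{Rad}(K_0)\le C\sqrt{d/n}$.

Both sets in the definition of $T_j$ contain $0$, so $\operatorname{Rad}(T_j)\le(1+M)\operatorname{Rad}(K_j)\le M^2\operatorname{Rad}(K_j)$. For large enough $C_0$, therefore,

$$\operatorname{Rad}(T_{J-1})\le CM^{3J-1}\sqrt{d/n}\le\frac1{8M}.\tag{4}$$

Every output (1) lies in $T_{J-1}$, because $1/\varepsilon\le M$.

**Normal task.** Apply Lemma 1 with $y'=0$, $t=\varepsilon J\ge1$ and $k=J$. Then $V\le2$, and the sum in the lemma equals $J\langle\Phi,y\rangle$. For $h\in\mathcal H$, (2) gives $\|\Sigma_J\|_1\ge\langle h,\Sigma_J\rangle\ge J\langle h,y\rangle-J/(4M)$. Thus

$$\langle\Phi,y\rangle\ge\langle h,y\rangle-\frac\varepsilon2-\frac1{\varepsilon J^2}-\frac3{4M}\ge\langle h,y\rangle-\frac{15\varepsilon}8 .$$

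By (4), passing to the population loses at most $1/(4M)\le\varepsilon/8$ in expectation. The correlation gap is at most $2\varepsilon$, so the error gap is at most $\varepsilon$.

**Backdoor task.** Suppose that $y$ and $y'$ differ in at most $\eta n$ places. Then $\|\Delta\|_1\le2\eta$, $\|\delta_j\|_1\le2\sqrt\eta$ and $V\le5\eta$. Lemma 1 with $t=\sqrt{5\eta}$, together with $1/M\le\eta/2$, gives

$$\|\Sigma_k\|_1\le\tfrac94k\eta+\sqrt{5\eta}.$$

Clipping is 1-Lipschitz, so (1) yields

$$\|\Phi_S-\Phi_{S'}\|_1\le\frac1{\varepsilon J^2}\sum_{k=0}^{J-1}\big(\|\Sigma_k\|_1+\|\delta_k\|_1\big)\le\frac{9\eta}{8\varepsilon}+\frac{(2+\sqrt5)\sqrt\eta}{\varepsilon J}.$$

This holds for all $S'$ at once. Since $(\Phi_S-\Phi_{S'})/2\in T_{J-1}$, passing from its empirical to its population $L^1$ norm costs at most $1/(4M)\le\eta/8$ in expectation, uniformly over $S'$. The stated bound follows. ∎

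### A.2 THE HARD INSTANCES

Suppose that Assumption 1 holds and $n\ge\eta^{-2}$. Fix an $\varepsilon$-accurate learner for homogeneous halfspaces in $\mathbb R^d$. Let $\rho$ be the supremum of the expected gain over distributions and fixed-subpopulation attacks. Then $\rho\le\operatorname{Reach}(\eta)$.

Consider a distribution with $P(Y=-1\mid X)\ge1/4$, and a pair $(A,\theta)$ that relabels a random example with probability at most $\eta/2$. By Chernoff's bound, the budget is exceeded with probability at most $e^{-\eta n/6}\le3\eta$. If $S'$ is the relabeled sample without the budget cutoff, then

$$\mathbb E\big(\Phi_{S'}(X)-\Phi_S(X)\big)_+\le8\rho+6\eta.\tag{5}$$

**Lemma 2.** $\rho\ge\eta/(100\varepsilon)$.

*Proof.* Place all feature mass on one nonzero point. Let the label mean be $-4\varepsilon+t\eta$ for $t=0,\dots,\lceil8\varepsilon/\eta\rceil$. Accuracy forces $\mathbb E\Phi\le-1/2$ at the first value and $\mathbb E\Phi\ge1/2$ at the last. Each step relabels an example with probability $\eta/2$, and there are at most $9\varepsilon/\eta$ steps. So (5) gives $8\rho+6\eta\ge\eta/(9\varepsilon)$. Now use $\varepsilon\le1/200$. ∎

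**Parameters.** Let $q$ be the power of four in $[200\varepsilon/\eta,\,800\varepsilon/\eta)$, so that $256\le q\le4/\eta$. Let $G=\mathbb F_2^{\log_2q}$, with characters $\chi_a(z)=(-1)^{a\cdot z}$. The construction depends on a set $\Lambda\subset G$ of size $s\le q/2$ and bias

$$\lambda=\max_{z\ne0}\Big|\frac1s\sum_{a\in\Lambda}\chi_a(z)\Big|<1,$$

on a number $0<p\le1/3$, and on integers $e\ge0$ and $0\le\ell_0\le\ell<k\le D$.

Let $\Omega=\mathbb F_2^e\times G^D$, with points $x=(x_0,x_1,\dots,x_D)$. In Sections A.2–A.4, inner products and norms refer to the uniform measure on $\Omega$. The *level* $|\xi|$ of a character $\chi_\xi$ of $\Omega$ is the number of $i\ge1$ with $\xi_i\notin\Lambda$. Define

$$\omega(a)=\begin{cases}(1-p)/s,&a\in\Lambda,\\p/(q-s),&a\notin\Lambda,\end{cases}\qquad w(\xi)=2^{-e}\prod_{i=1}^D\omega(\xi_i).$$

All characters of level $j$ have the same weight $w_j$, and $w_{j+1}\le w_j/2$. Their total weight is $b_j=\Pr(\operatorname{Bin}(D,p)=j)$. We also write $b'_j=\Pr(\operatorname{Bin}(D-1,p)=j)$. The parameters will be chosen so that

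$$v:=\sum_{j=\ell_0}^{\ell}b_j\ge0.99,\qquad\frac1{w_\ell}\le d,\qquad nw_k\le\frac{b_k^2}{400}.\tag{6}$$

**Features.** Take independent standard Gaussians $Z_\xi$ and set

$$f=\sum_\xi\sqrt{w(\xi)}\,Z_\xi\,\chi_\xi .$$

Let $f_j$ be the level-$j$ part of $f$, and let $f_{\rm low}=f_{\ell_0}+\dots+f_\ell$. At most $1/w_\ell\le d$ characters have level in $[\ell_0,\ell]$. Their values, padded with zeros, form the feature vector of $x$ in $\mathbb R^d$. These characters separate points because $\lambda<1$ and $\ell<D$, so we identify $x$ with its feature vector. Then $h=\operatorname{sign}f_{\rm low}$ is a homogeneous halfspace.

**Labels.** A *category* is a set $B_{i,z}=\{x:x_i=z\}$ with $1\le i\le D$ and $z\in G$. Draw $N=q/128$ independent uniform categories $B^1,\dots,B^N$. For $0\le t\le N$, let $y_t=1$ on $B^1\cup\dots\cup B^t$ and $y_t=\operatorname{sign}f$ elsewhere.

Put $\beta=100\varepsilon\le1/2$. Under $P_t$, the feature $X$ is uniform on $\Omega$. The label is $y_t(X)$ with probability $\beta$ and a uniform sign otherwise. Draw samples $S_t\sim P_t^n$ using the same features and coins for all $t$, and write $\Phi_t=\Phi_{S_t}$.

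**Lemma 3.** For some $t<N$, $\ \mathbb E\|\Phi_{t+1}-\Phi_t\|_1\le150\rho$.

*Proof.* Condition on $f$ and the categories. Then $S_{t+1}$ arises from $S_t$ by relabeling with $A=B^{t+1}\cap\{y_t=-1\}$ and $\theta=2\beta/(1+\beta)$. An example is relabeled with probability at most $\beta/q\le\eta/2$, so (5) applies. Use $|a|=2a_+-a$. The signed terms telescope, and hence

$$\frac1N\sum_{t<N}\mathbb E\|\Phi_{t+1}-\Phi_t\|_1\le16\rho+12\eta+\frac2N .$$

By Lemma 2, $12\eta\le6\rho$ and $2/N\le1.28\,\eta/\varepsilon\le128\rho$. ∎

Fix such a $t$, and put $f^*=f_{\rm low}-(v/b_k)f_k$.

**Lemma 4.** $\mathbb E\langle\Phi_t,f^*\rangle\ge1/10$.

*Proof.* The Gaussians $f_{\rm low}(x)$ and $f(x)$ have correlation $\sqrt v$. Their signs therefore differ with probability $\arccos(\sqrt v)/\pi\le0.032$. A point lies in one of the first $t$ categories with probability at most $1/128$. So $\mathbb E\|h-y_t\|_1\le0.08$.

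Accuracy gives $\mathbb E\langle h-\Phi_t,y_t\rangle\le2\varepsilon/\beta=0.02$. Since $\|g-y_t\|_1=1-\langle g,y_t\rangle$ whenever $|g|\le1$, we get $\mathbb E\|\Phi_t-y_t\|_1\le0.10$. Thus $\mathbb E\|\Phi_t-h\|_2^2\le2\,\mathbb E\|\Phi_t-h\|_1\le0.36$. By Cauchy–Schwarz,

$$\mathbb E\langle\Phi_t,f_{\rm low}\rangle\ge\sqrt v\,\big(\sqrt{2/\pi}-0.6\big)\ge0.19 .$$

Next, condition on the features, coins and categories. Then $\Phi_t$ depends on $Z$ only through $n$ values of $f$. It is thus a function of $QZ$ for an orthogonal projection $Q$ of rank at most $n$. Since $\mathbb E(Z\mid QZ)=QZ$ and $\|\Phi_t\|_2\le1$,

$$|\mathbb E\langle\Phi_t,f_k\rangle|\le\Big(w_k\,\mathbb E\sum_\xi(QZ)_\xi^2\Big)^{1/2}\le\sqrt{nw_k}\le\frac{b_k}{20}.$$

Together these give $\mathbb E\langle\Phi_t,f^*\rangle\ge0.19-0.05$. ∎

The next lemma is the key step. It splits $f^*$ into fields that are each erased by relabeling one category. Let $W=\sum_{j=\ell_0}^{k-1}1/b'_j$.

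**Lemma 5.** For each category $B$ there is a field $U_B$ on $\Omega$, linear in $f$, such that:

1. $U_B$ is independent of the restriction of $f$ to $\Omega\setminus B$;
2. the average of $U_B$ over all categories is $f^*$;
3. $\operatorname{Var}U_B(x)\le4\lambda^2q^2W/p$ for all $x$.

*Proof.* Define numbers $c_j$ by

$$b'_jc_j=\sum_{r=\ell_0}^{\min(j,\ell)}b_r\quad(\ell_0\le j<k),\qquad c_j=0\quad\text{otherwise}.$$

Let $|\xi|_{-i}$ be the level of $\xi$ with coordinate $i$ ignored. Let $x^{i\to z}$ be $x$ with $x_i$ replaced by $z$. Put

$$\zeta_i=\sum_\xi\frac{c_{|\xi|_{-i}}}{\omega(\xi_i)}\sqrt{w(\xi)}\,Z_\xi\,\chi_\xi,\qquad\kappa=\frac1s\sum_{a\in\Lambda}\chi_a-\frac1{q-s}\sum_{a\notin\Lambda}\chi_a,$$

$$U_{B_{i,z}}(x)=\kappa(x_i+z)\,\zeta_i(x^{i\to z}).$$

*Item 1.* We have

$$\operatorname{Cov}\big(\zeta_i(x),f(x')\big)=\sum_\xi c_{|\xi|_{-i}}\frac{w(\xi)}{\omega(\xi_i)}\,\chi_\xi(x+x').$$

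The coefficient does not depend on $\xi_i$, so the sum vanishes when $x_i\ne x'_i$. Thus $U_B$ is uncorrelated with $f$ outside $B$. The fields are jointly Gaussian, so they are independent.

*Item 2.* Averaging over $z$ is convolution with $\kappa$ in coordinate $i$. The resulting field is $f$ with its $\xi$-coefficient multiplied by $c_{|\xi|_{-i}}/(1-p)$ if $\xi_i\in\Lambda$, and by $-c_{|\xi|_{-i}}/p$ otherwise. Averaging also over $i$ multiplies $f_j$ by

$$m_j=\frac{(D-j)\,c_j}{D(1-p)}-\frac{j\,c_{j-1}}{Dp}.$$

The identities $(D-j)b_j=D(1-p)b'_j$ and $jb_j=Dp\,b'_{j-1}$ give $b_jm_j=b'_jc_j-b'_{j-1}c_{j-1}$. Hence $m_j=1$ for $\ell_0\le j\le\ell$, $m_k=-v/b_k$, and all other $m_j$ vanish.

*Item 3.* Since $b'_jc_j\le1$,

$$\operatorname{Var}\zeta_i(x)=\Big(\frac{s^2}{1-p}+\frac{(q-s)^2}p\Big)\sum_jb'_jc_j^2\le\frac{q^2W}p .$$

Also $\kappa(0)=0$. For $z\ne0$ we have $\kappa(z)=\big(\frac1s+\frac1{q-s}\big)\sum_{a\in\Lambda}\chi_a(z)$, so $|\kappa(z)|\le2\lambda$. ∎

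For a threshold $L>0$, let $\overline U_B=L[U_B/L]$. This is an odd function of $U_B$, so it has mean zero. The sample $S_{t+1}$ depends on $f$ only outside $B^{t+1}$. Item 1 therefore gives $\mathbb E\langle\Phi_{t+1},\overline U_{B^{t+1}}\rangle=0$. On the other hand, $B^{t+1}$ is independent of $(f,\Phi_t)$. With Lemma 3, we conclude that

$$\mathbb E\big\langle\Phi_t,\operatorname{avg}_B\overline U_B\big\rangle=\mathbb E\big\langle\Phi_t-\Phi_{t+1},\overline U_{B^{t+1}}\big\rangle\le150L\rho.\tag{7}$$

Without truncation, the left side is at least $1/10$ by Lemmas 4 and 5. It remains to choose the parameters and control the truncation.

### A.3 PROOF OF THEOREM 2

For large $C$, the hypotheses imply $n\ge\eta^{-2}$. Let $J=\lceil C_1\ln R\rceil$ for a large absolute constant $C_1$, and let $D=9J^2$. By Lemma 2, it suffices to prove $\rho\ge c/(J\sqrt q)$. If $D>q$, Lemma 2 already gives this. We therefore assume $D\le q$.

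**Parameters.** Let $\Lambda$ be the set on which the quadratic form $a_1a_2+a_3a_4+\cdots$ on $G$ equals $1$. The sum $\sum_a(-1)^{a_1a_2+a_3a_4+\cdots+a\cdot z}$ factors over pairs of coordinates. It equals $\pm\sqrt q$ for every $z$, and $\sqrt q$ at $z=0$. Hence $s=(q-\sqrt q)/2$, and $|\sum_{a\in\Lambda}\chi_a(z)|=\sqrt q/2$ for all $z\ne0$. In particular, $\lambda\le2/\sqrt q$. Set

$$p=\tfrac13,\qquad\ell_0=3J^2-15J,\qquad\ell=3J^2+15J,\qquad k=\ell+J .$$

Chebyshev's inequality gives $v\ge1-2/225$. By the local de Moivre–Laplace theorem, $b_j,b'_j\ge c/J$ for $\ell_0\le j\le k$, once $J$ exceeds an absolute constant. Thus $W\le CJ^2$.

When $e=0$, we have $1/w_\ell\le(3q)^D\le\eta^{-18J^2}\le d$. We can therefore choose $e$ with $d/2<1/w_\ell\le d$. Then $nw_k\le2R\,2^{-J}\le b_k^2/400$ for large $C_1$. This verifies (6).

**Truncation.** Here $|\kappa|$ is constant away from $0$. So $U_B(x)=0$ for $x\in B$, and all other $U_B(x)$ have a common variance $\sigma^2$. By Lemma 5, $\sigma^2\le CqD$.

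Take $L=\tau\sigma$, with $\tau\ge1$ to be chosen. Let $g$ be a standard Gaussian. Separating the linear Hermite component of the truncation gives

$$\overline U_B=\alpha U_B+r(U_B),\qquad\alpha=\Pr(|g|\le\tau)\ge\tfrac12 .$$

The function $r$ is odd, and the Hermite expansion of $r(\sigma g)$ starts at degree three. Since $r(\sigma g)$ is an orthogonal projection of the truncation error,

$$\mathbb E\,r(\sigma g)^2\le\sigma^2\vartheta(\tau),\qquad\vartheta(\tau)=\mathbb E(|g|-\tau)_+^2 .$$

For two standard Gaussians with correlation $\varrho$, the normalized Hermite polynomials of degree $m$ have correlation $\varrho^m$, and different degrees are uncorrelated. Consequently, if $U_B(x)$ and $U_{B'}(x)$ are nonzero and have correlation $\varrho$, then

$$\big|\mathbb E\,r(U_B(x))\,r(U_{B'}(x))\big|\le|\varrho|^3\sigma^2\vartheta(\tau).$$

We now bound $\varrho$ for distinct categories $B_{i,z}$ and $B_{i',z'}$ that do not contain $x$. Up to sign, it is the correlation of $\zeta_i(x^{i\to z})$ and $\zeta_{i'}(x^{i'\to z'})$. The two arguments differ in $\nu=1$ coordinate if $i=i'$, and in $\nu=2$ coordinates otherwise.

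Group the characters into blocks according to which coordinates $\xi_1,\dots,\xi_D$ lie in $\Lambda$. The coefficients in the covariance sum are constant on each block. Both $\Lambda$ and its complement have bias at most $\lambda$. So the block average of $\chi_\xi(x^{i\to z}+x^{i'\to z'})$ has absolute value at most $\lambda^\nu$. By Cauchy–Schwarz, the absolute values of the coefficients sum to at most $\operatorname{Var}\zeta_i(x)$. Hence $|\varrho|\le\lambda^\nu$.

Averaging over pairs of categories, and using $q\ge256$ and $D\le q$, we get

$$\mathbb E\big\|\operatorname{avg}_Br(U_B)\big\|_2^2\le\sigma^2\vartheta(\tau)\Big(\frac1{Dq}+\frac{\lambda^3}D+\lambda^6\Big)\le\frac{2\sigma^2\vartheta(\tau)}{Dq}\le C\vartheta(\tau).$$

Choose the absolute constant $\tau$ so that this is at most $1/1600$. The left side of (7) is then at least $\alpha/10-1/40\ge1/40$. Therefore $\rho\ge1/(6000\,\tau\sigma)\ge c/(J\sqrt q)$. ∎

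### A.4 PROOF OF THEOREM 3

In this proof, implied constants may depend on $\varepsilon$, $A$ and $\delta$, and $q=\Theta(1/\eta)$ is large. Put $a=1/A-\delta$ and $s=\lfloor q^a\rfloor$. Hoeffding's inequality for sampling without replacement and a union bound give a set $\Lambda$ of size $s$ with $\lambda^2\le2\ln(2q)/s$. Fix an integer $D>\max\{1/\delta,\,2/a\}$, and set

$$p=\frac1{100D},\qquad e=\ell_0=\ell=0,\qquad k=D,\qquad d=\lceil1/w_0\rceil=\Theta(q^{aD}).$$

Then $n\ge d\ge\eta^{-2}$ and $v=(1-p)^D\ge0.99$. The numbers $b_k$ and $W$ are constants, and

$$nw_k=O\big(q^{A(aD+1)-D}\big)=O\big(q^{A(1-\delta D)}\big)=o(1).$$

So (6) holds.

Let $\sigma^2=4\lambda^2q^2W/p$ and $L=2\sigma\sqrt{\ln q}$. The Gaussian tail bound gives $\mathbb E|U_B(x)-\overline U_B(x)|\le\sigma q^{-2}=o(1)$. The left side of (7) is thus at least $1/20$, and

$$\rho=\Omega(1/L)=\Omega\Big(\frac{q^{a/2-1}}{\ln q}\Big).$$

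Since $1-a/2=1-1/(2A)+\delta/2$, this exceeds $\eta^{1-1/(2A)+\delta}$ for small $\eta$. ∎

### A.5 PROOF OF COROLLARY 1

Homogeneous halfspaces in $\mathbb R^d$ have VC dimension $d$, so the lower bound is Theorem 2. For the upper bound, take $C_\varepsilon$ large enough that $R\ge C_0^2$, and set

$$J=\min\left\{\Big\lceil\frac1\eta\Big\rceil,\ \Big\lfloor\frac{\ln(R/C_0)}{18\ln(1/\eta)}\Big\rfloor\right\},\qquad M=\Big\lceil\frac{2J}\eta\Big\rceil\le\eta^{-3}.$$

If $J\ge1/\varepsilon$, then $n\ge C_0dM^{6J}$, and Theorem 1 gives the claim.

Otherwise $\ln R=O(\ln(1/\eta)/\varepsilon)$, and the standard square-root bound suffices. In the empirical notation of Section A.1, let $\Phi$ be the projection of $y/\varepsilon$ onto $K_0$. It maximizes $\langle y,g\rangle-\varepsilon\|g\|_2^2/2$ over $g\in K_0$, so $\langle y,\Phi\rangle\ge\langle y,h\rangle-\varepsilon/2$ for all $h\in\mathcal H$. The projection inequality gives

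$$\varepsilon\|\Phi_S-\Phi_{S'}\|_2^2\le\langle\Phi_S-\Phi_{S'},\Delta\rangle\le4\eta .$$

Generalization costs $O(R^{-1/2})$. For $R\ge C_\varepsilon/\eta$, this learner is therefore $\varepsilon$-accurate and has reach $O(\sqrt{\eta/\varepsilon})$.

Finally, consider the ratios needed for a given reach. Theorem 2, applied with large $d$, shows that reach $\eta^{1/2+\gamma}$ requires $\ln R=\Omega(\eta^{-\gamma})$, and that reach $4\eta/\varepsilon$ requires $\ln R=\Omega_\varepsilon(\eta^{-1/2})$. For small $\eta$, Theorem 1 attains these two reaches with $J=\lceil6\eta^{-\gamma}/\varepsilon\rceil$ and $J=\lceil\eta^{-1/2}\rceil$, respectively, and $M=\lceil2J/\eta\rceil$. In both cases $\ln R=O(J\ln(1/\eta))$ suffices. ∎
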